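\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=90pt]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{deff}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{con}{Condition}[section]
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathbb{E}}

\title{Worst-Case Near-Optimality of Available Case Analysis among Polynomial-Time Estimators of Bayesian Networks, Assuming One-Way Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimation in a binary Bayesian network with a known graph and at most $k\ge2$ parents per node is studied when each entry is missing independently with probability $q$. Available case analysis has efficiency at least $\beta=(1-q)^{k+1}$ relative to the full likelihood. We ask how much more can be guaranteed in polynomial time from polynomially many records. If one-way functions exist, the worst-case efficiency of every such estimator is at most
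$$
\beta^*=\xi^{k+1},\qquad \xi=\min\{x\ge0:\ x=1-q+qx^k\}.
$$
The ratio $\beta^*/\beta$ never exceeds $8$, and it tends to $1$ as $\beta\to0$.

The bound is below one when $qk>1$. It is proved on specially constructed networks of bounded degree, with $N$ nodes and table entries of order at least $1/N$, where the full likelihood is almost as accurate as with complete data. Under the same assumptions a similar gap occurs in the sample size needed for consistent model selection. A cryptographic hypothesis is unavoidable: if not even auxiliary-input one-way functions exist, full efficiency is attainable in polynomial time.

\medskip
\noindent{\bf AMS subject classifications:} Primary 62F12; secondary 62H22, 68Q17.

\noindent{\bf Keywords:} Bayesian networks, available case analysis, missing completely at random, efficiency, model selection, one-way functions.
\end{abstract}

\tableofcontents

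\section{Introduction}

Large Bayesian networks are often fitted to data in which hardly any record is complete. The standard approach maximizes the likelihood of whatever has been observed. For a network with parameter $\theta$ and a sample $D_n=\{o^s\}_{s=1}^n$ of incomplete records, this is
$$
\log\mathcal L(\theta|D_n)=\sum_{s=1}^n\log\sum_{x\text{ agreeing with }o^s}P_\theta(x).
$$
The maximization is usually attempted by the EM algorithm \cite{lauritzen}, or by its structural version \cite{friedman} when the graph is also sought. The maximizer is asymptotically efficient. Each iteration, however, calls for conditional probabilities in the network, and these are NP-hard to compute \cite{cooper} or to approximate \cite{dagum}.

The inexpensive alternative is available case analysis, in which the table of a node is estimated from the records that contain the node and all its parents. Balov \cite{balov} built the node-average log-likelihood on these estimates, proved its consistency under suitable penalties, and argued that its simplicity makes up for the efficiency lost relative to EM. Bodewes and Scutari \cite{bodewes} extended the method to conditional Gaussian networks. Van den Broeck et al.\ \cite{broeck} gave other estimators that avoid inference and use more of the records.

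If a node has $k$ parents and entries are missing independently with probability $q$, the available cases are a fraction
$$
\beta=(1-q)^{k+1}
$$
of the sample. For $\beta$ near one, the situation addressed in \cite{balov}, little is lost. For smaller $\beta$ the two approaches can be far apart, and one would hope for a practical method in between. Variational EM, Markov chain imputation and imputation by a trained predictor are all candidates. NP-hardness of inference does not exclude them, since it concerns the worst possible evidence. An estimator sees records drawn from the model, may skip the difficult ones, and need not perform inference at all.

We obtain three results, for binary networks with $k\ge2$ and independent missingness. First, if one-way functions exist, no polynomial-time estimator has worst-case efficiency above an explicit number $\beta^*$, which is at most $8\beta$ and is $(1+o(1))\beta$ as $\beta\to0$. For example, with five parents and half of the entries missing, there are networks on which the full likelihood is almost $64$ times as efficient as available case analysis, while no polynomial-time method can guarantee a factor of $1.25$. Second, for $qk>1$ we identify the exact hypothesis behind this bound. An estimator that guarantees anything above $\beta^*$ exists if and only if a fully efficient one does, and this happens if and only if there are no auxiliary-input one-way functions. Third, for $qk>1$ and assuming one-way functions, we exhibit sample sizes at which the full likelihood selects the correct graph with probability tending to one, while every polynomial-time procedure does so with probability tending to zero. The negative results concern networks built for the purpose. We make no claim about typical networks.

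The idea of adding to the data some information that only an unbounded learner can read goes back to the work on computational sample complexity in \cite{decatur,servedio}. Computational limits for Gaussian problems with missing values are studied in \cite{verchand,even}. The difficulty in our setting is that there are no latent variables. The network must encrypt the information itself, and every intermediate value of that computation is a column of the data, observed with probability $1-q$. This is a version of the random probing model of \cite{isw,ajtai,ais}. In those constructions the tolerated observation probability is small, or else the gates are chosen to suit it. Here the fan-in is prescribed, because it is the same $k$ that defines $\beta$. Our main technical step is a construction that works whenever $qk>1$. The devices it borrows from cryptography are credited where they are used.

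Section \ref{sec:formulation} compares the relevant variances and defines efficiency in polynomial time. Section \ref{sec:imputation} gives a criterion for full efficiency and states the computational hypothesis. The main result, Theorem \ref{th:main}, is in Section \ref{sec:limit}, together with its counterpart for model selection. Section \ref{sec:numbers} evaluates the bounds, Section \ref{sec:conclusion} lists what remains open, and Section \ref{sec:proofs} contains the proofs.

\section{Problem formulation and motivation}\label{sec:formulation}

\subsection{Basic definitions}

We fix an integer $k\ge2$ and a rational $q\in(0,1)$, and put $p=1-q$. For $d\le\infty$, let $\mathcal G_{k,d}$ be the class of directed acyclic graphs (DAGs) in which each node has at most $k$ parents and at most $d$ children. Let $G\in\mathcal G_{k,d}$ have binary nodes ${\bf X}=(X_i)_{i=1}^N$ and parent sets $Pa_i$. The \emph{family} $F_i$ consists of $X_i$ and its parents. The distribution of the network is
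$$
P_\theta({\bf X})=\prod_{i=1}^NP_\theta(X_i|Pa_i),\qquad \theta_{ij}=P_\theta(X_i=1|Pa_i=j).
$$
We write $\Theta_\tau$ for the set of parameters with all $\theta_{ij}\in[\tau,1-\tau]$, where $\tau>0$.

The indicators $Z_i$ are independent of each other and of ${\bf X}$, with $\Pr(Z_i=1)=p$. The \emph{incomplete record} $O$ consists of all $Z_i$ and of those $X_i$ for which $Z_i=1$. The sample $D_n$ comprises $n$ independent copies of $O$. Let $Z_{F_i}$ indicate that the whole family $F_i$ is observed. Its mean is $\beta_i=p^{|F_i|}\ge\beta$.

The score of a complete record has coordinates
$$
S_{ij}=1_{\{Pa_i=j\}}\frac{X_i-\theta_{ij}}{\theta_{ij}(1-\theta_{ij})},
$$
and the score of an incomplete one is $\bar S=\E(S|O)$. The information matrices are $I_c=\E SS^T$ and $I_o=\E\bar S\bar S^T$. Each $S_{ij}$ has mean zero given the nodes preceding $X_i$ in a topological order, and $S_{ij}S_{ij'}=0$ for $j\ne j'$. Hence $I_c$ is diagonal, with entries
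$$
I_{c,ij}=\frac{P_\theta(Pa_i=j)}{\theta_{ij}(1-\theta_{ij})}.
$$

\subsection{Available case estimation}

Let $n_{ij}$ count the records in which $F_i$ is observed and $Pa_i=j$, and let $n^1_{ij}$ count those among them with $X_i=1$. The available case estimator is $\hat\theta_{ij}=n_{ij}^1/n_{ij}$, with the value $1/2$ if $n_{ij}=0$. For a linear target $\psi=a^T\theta$ we compare three asymptotic variances,
$$
v_c=a^TI_c^{-1}a,\qquad v_o=a^TI_o^{-1}a,\qquad v_{ac}=\sum_{i,j}\frac{a_{ij}^2}{\beta_iI_{c,ij}}.
$$
They belong to maximum likelihood with complete data, to maximum likelihood with incomplete data, and to available case analysis.

\begin{pro}\label{pro:var}
For every $\theta\in\Theta_\tau$ we have
\begin{enumerate}
\item[(i)] $\beta I_c\preceq I_o\preceq I_c$ and $v_c\le v_o\le v_{ac}\le v_c/\beta$;
\item[(ii)] $v_o\le v_c+\beta^{-1}\,\E\,\mathrm{Var}(a^TI_c^{-1}S\,|\,O)$.
\end{enumerate}
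\end{pro}

By (i), the full likelihood gains at most a factor $1/\beta$ over available case analysis. By (ii), it gains nearly that much when the target concerns a node with $k$ parents whose family can almost always be reconstructed from the rest of the record.

\subsection{Efficiency in polynomial time}

For a fixed network, summing over all missing values takes constant time per record. A meaningful definition must therefore be uniform in $N$. By a \emph{polynomial-time estimator} we mean a randomized algorithm that receives $G$, a rational vector $a$, a rational $\tau$ and $D_n$, and returns $\hat\psi$ in time polynomial in $1/\tau$ and the length of its input.

\begin{deff}\label{def:eff}
An estimator has efficiency $\eta\in(0,1]$ on $\mathcal G_{k,d}$ if for every $\epsilon>0$ there is a polynomial $n_\epsilon$ such that
$$
n\,\E_\theta(\hat\psi-a^T\theta)^2\le(1+\epsilon)\,v_o(\theta)/\eta
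$$
for all $G\in\mathcal G_{k,d}$, all $a$ and $\tau$, all $\theta\in\Theta_\tau$ and all $n\ge n_\epsilon(N,1/\tau)$.
\end{deff}

Efficiency is thus a worst-case guarantee, measured against the information bound of each individual network. The polynomials may have any degree and may depend on $k$, $d$ and $q$.

\section{Imputation and full efficiency}\label{sec:imputation}

\subsection{An efficiency criterion}

We say that $\mathcal G_{k,d}$ \emph{admits imputation} if there is a randomized algorithm with the following property. Given $G$, a rational $\theta$, a record $O$ and $\delta>0$, it returns a completion of $O$ in time polynomial in $1/\delta$ and the input length. The total variation distance between the law of the completion and $P_\theta(\cdot|O)$ is at most $\delta$ on average, when $O$ is itself generated from $\theta$.

\begin{pro}[{\bf Efficiency Criterion}]\label{pro:criterion}
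If $\mathcal G_{k,d}$ admits imputation, then some polynomial-time estimator has efficiency $1$ on it.
\end{pro}

The estimator is the classical one-step correction \cite[Section 5.7]{vaart} of the available case estimate. With exact summation in place of imputation it always has efficiency $1$, although its running time may be exponential. Polynomially many records therefore suffice statistically, and any obstacle to full efficiency is computational.

\subsection{One-way functions}

Below, $u$ and $w$ denote uniformly random bit strings of the appropriate lengths, and $|C|$ is the size of a Boolean circuit $C$.

\begin{con}\label{con:owf}
No randomized polynomial-time algorithm has the following property: for every circuit $C$, given $C$ and $C(u)$, it finds some $u'$ with $C(u')=C(u)$ with probability at least $1/2$.
\end{con}

This is the existence of auxiliary-input one-way functions \cite{ow}. It holds whenever ordinary one-way functions exist, for instance if factoring is hard on average. We use three known results. Their proofs treat the function as a black box, and so apply to a circuit given as input; see \cite{ow,abx} for this formulation.

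\begin{enumerate}
\item[(F1)] (Impagliazzo and Luby \cite{il}.) If Condition \ref{con:owf} fails, an algorithm running in time polynomial in $|C|$ and $1/\delta$ maps $(C,C(u),\delta)$ to a string $u'$ such that $(u',C(u))$ is within total variation distance $\delta$ of $(u,C(u))$.

\item[(F2)] (H{\aa}stad et al.\ \cite{hill}.) For a circuit $g:\{0,1\}^\kappa\to\{0,1\}^{2\kappa}$, the \emph{advantage} of an algorithm $\mathcal D$ is
$$
|\Pr(\mathcal D(g,g(u))=1)-\Pr(\mathcal D(g,w)=1)|.
$$
Suppose that one randomized polynomial-time $\mathcal D$ has advantage at least a fixed inverse polynomial in $|g|$, for all $g$ with $\kappa$ above some constant. Then Condition \ref{con:owf} fails.

\item[(F3)] (\cite{hill}.) If ordinary one-way functions exist, there are circuits $g_\kappa:\{0,1\}^\kappa\to\{0,1\}^{2\kappa}$, constructible in time polynomial in $\kappa$, on which the advantage of every randomized polynomial-time algorithm decays faster than any power of $\kappa$.
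\end{enumerate}

\begin{pro}\label{pro:impute}
The class $\mathcal G_{k,d}$ admits imputation if Condition \ref{con:owf} fails. It also does so, unconditionally, if $qkd<1$.
\end{pro}

\section{The limit of polynomial-time estimation}\label{sec:limit}

Let $\xi$ be the smallest nonnegative fixed point of $\varphi(x)=p+qx^k$, and put $\beta^*=\xi^{k+1}$. Since $\varphi$ is strictly convex with $\varphi(1)=1$ and $\varphi'(1)=qk$, we have $\xi<1$ exactly when $qk>1$.

The fixed point has a simple meaning. Write a bit as a sum modulo $2$ of $k$ random bits, write each of these in the same way, and so on. A bit becomes known if it is observed or if all its $k$ summands are known. In the limit this has probability $\xi$.

\begin{lem}\label{lem:beta}
For all $k\ge2$ and $q\in(0,1)$,
$$
1\le\beta^*/\beta\le\min\big\{8,\ \exp\big(4\beta^{1/3}\log(1/\beta)\big)\big\}.
$$
\end{lem}

The next result attaches descendants to an arbitrary set of variables, which we call the \emph{core}. The new columns determine the missing core values with high probability. Apart from strings that look random, however, they do no more than raise the observation probability from $p$ to about $\xi$.

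\begin{pro}[{\bf Extension}]\label{pro:ext}
Let $qk>1$ and $p_1\in(\xi,1)$. There is a constant $d_0=d_0(k,q)\ge2$ for which the following holds. Given $m$, $\delta\in(0,1/2)$ and a circuit $g:\{0,1\}^\kappa\to\{0,1\}^{2\kappa}$, one can attach $N'$ new binary nodes to core nodes $X_1,\dots,X_m$, in time polynomial in $m$, $|g|$ and $1/\delta$. Each core node gains one child and no parent. Each new node has at most $k$ parents, at most $d_0$ children, and table entries in $\{\tau,1/2,1-\tau\}$, where $\tau=\delta/(2N')$. Moreover, given any core value $x\in\{0,1\}^m$:
\begin{enumerate}
\item[(i)] A fixed function of the incomplete record equals $x$ with probability at least $1-2\delta-m2^{-\kappa}$.
\item[(ii)] The incomplete record can be generated in polynomial time in three steps.
\begin{enumerate}
\item[(a)] Without looking at $x$, draw a random object $\omega$, which determines a set $K\subseteq\{1,\dots,m\}$ and an event $B$. The indices belong to $K$ independently, each with probability at most $p_1$, and $\Pr(B)\le\delta$.
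\item[(b)] Independently for each $i$, draw $W_i$ distributed as $g(u)$ if $x_i=0$, and uniform on $\{0,1\}^{2\kappa}$ if $x_i=1$.
\item[(c)] Using fresh coins, compute the record from $(\omega,x_K,W_1,\dots,W_m)$ if $B$ does not occur, and from $(\omega,x)$ if it does.
\end{enumerate}
\end{enumerate}
\end{pro}

The proposition involves no computational hypothesis and no assumption on the distribution of the core. We apply it to a \emph{parity block}, made of independent fair bits $U_1,\dots,U_k$ and their common child $Y$, with
\begin{equation}\label{eq:block}
\Pr(Y=U_1\oplus\dots\oplus U_k\,|\,U_1,\dots,U_k)=(1+\psi)/2.
\end{equation}
Every proper subset of these $k+1$ variables is uniformly distributed, whatever $\psi$ is. This leads to the central claim, part (ii), of the following theorem.

\begin{thm}\label{th:main}
Let $k\ge2$ and let entries be missing independently with rational probability $q\in(0,1)$. There is a finite $d_0=d_0(k,q)$ such that the following hold.
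\begin{enumerate}
\item[(i)] The available case estimator has efficiency $\beta$ on $\mathcal G_{k,\infty}$.
\item[(ii)] If Condition \ref{con:owf} holds and $d\ge d_0$, then no polynomial-time estimator has efficiency greater than $\beta^*$ on $\mathcal G_{k,d}$.
\item[(iii)] If Condition \ref{con:owf} fails, or if $qkd<1$, then some polynomial-time estimator has efficiency $1$ on $\mathcal G_{k,d}$.
\end{enumerate}
\end{thm}

Part (ii) is vacuous for $qk\le1$, where $\beta\ge1/8$ in any case. For $qk>1$ it is proved on networks with $v_o$ arbitrarily close to $v_c$, so that the missing values cost almost no information about the target. The proof remains valid if the estimator is told every table except for the single number $\psi$ in \eqref{eq:block}.

Parts (ii) and (iii) together leave no intermediate possibility.

\begin{cor}\label{cor:dichotomy}
Let $qk>1$ and $d\ge d_0$. The following are equivalent: some polynomial-time estimator has efficiency greater than $\beta^*$ on $\mathcal G_{k,d}$; some polynomial-time estimator has efficiency $1$ on $\mathcal G_{k,\infty}$; Condition \ref{con:owf} fails.
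\end{cor}

We turn to model selection. Fix a rational $\psi\in(0,1)$. For $\sigma\in\{0,1\}^m$, consider a core of $m$ independent parity blocks, the $b$-th having parameter $\sigma_b\psi$. The $k$ edges of block $b$ are present exactly when $\sigma_b=1$, so selecting the graph means finding $\sigma$. Define
$$
r_\psi=\min_{0\le s\le1}\frac{(1+\psi)^s+(1-\psi)^s}{2},\qquad \Lambda(x)=-\log\big(1-x(1-r_\psi)\big).
$$

\begin{cor}\label{cor:selection}
Let $qk>1$, assume that ordinary one-way functions exist, and let $n=\lceil t\log m\rceil$ for a rational $t>0$. The cores above have extensions in $\mathcal G_{k,d_0}$, of size polynomial in $m$, whose new nodes and tables are known and do not depend on $\sigma$, such that the following hold for uniformly random $\sigma$ as $m\to\infty$.
\begin{enumerate}
\item[(i)] If $t\Lambda(1)>1$, maximizing the full likelihood over $\sigma$ selects the true graph with probability tending to $1$.
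\item[(ii)] If $t\Lambda(\beta)>1$, so does the likelihood ratio test applied to the available cases of each block.
\item[(iii)] If $t\Lambda(\beta^*)<1$, every randomized polynomial-time procedure selects the true graph with probability tending to $0$.
\end{enumerate}
\end{cor}

As $\psi\to0$ we have $\Lambda(x)/\Lambda(1)\to x$. For weak edges the three sample sizes are therefore in the proportion $1:1/\beta:1/\beta^*$.

\section{Numerical illustration}\label{sec:numbers}

Table \ref{tab} evaluates the bounds by solving $\xi=\varphi(\xi)$; no simulation is involved. The fourth column is the factor by which the full likelihood can improve on the available case variance. The fifth bounds the factor that a polynomial-time estimator can guarantee on the same networks, under Condition \ref{con:owf}. Already for moderate $k$, nearly all of the possible improvement is out of reach.

\begin{table}[ht]
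\caption{Gain over available case analysis on the networks used in Theorem \ref{th:main}(ii). Values are rounded.}\label{tab}
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$k$ & $q$ & $\xi$ & full likelihood, $1/\beta$ & polynomial time, $\beta^*/\beta$\\ \hline
2 & 0.9 & 0.1111 & 1000 & 1.37\\
3 & 0.5 & 0.6180 & 16 & 2.33\\
3 & 0.8 & 0.2071 & 625 & 1.15\\
5 & 0.5 & 0.5188 & 64 & 1.25\\
8 & 0.3 & 0.7222 & 24.8 & 1.32\\
8 & 0.5 & 0.5020 & 512 & 1.04\\ \hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusion}\label{sec:conclusion}

Available case analysis was proposed as a compromise between accuracy and cost. For binary networks with independently missing entries, and provided one-way functions exist, its worst-case efficiency is within a factor $\beta^*/\beta\le8$ of the best possible in polynomial time. A method with a substantially better guarantee must therefore use some further property of the network, such as $qkd<1$.

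We have not located the best efficiency inside $[\beta,\beta^*]$, nor decided whether full efficiency is attainable for $1/(kd)\le q\le1/k$. The constant $d_0$ is very large, and most tables in our construction are nearly deterministic. Whether the same gap occurs for tables bounded away from $0$ and $1$ by a constant, or for randomly chosen networks, is left open.

\section{Proofs}\label{sec:proofs}

We write $\poly$ for any positive quantity bounded by a polynomial in $N$ and $1/\tau$. Our algorithms draw from distributions that can be sampled with exponentially small error, and we ignore such rounding.

\begin{proof}[{\bf Proof of Proposition \ref{pro:var}}]
We have $I_c-I_o=\E\,\mathrm{Cov}(S|O)\succeq0$. The vector $\tilde S$ with coordinates $\tilde S_{ij}=Z_{F_i}S_{ij}/\beta_i$ is a function of $O$. Hence $\E\tilde S\bar S^T=\E\tilde SS^T=I_c$. Also $\E\tilde S\tilde S^T$ is diagonal with entries $I_{c,ij}/\beta_i$. For any vector $b$, the Cauchy--Schwarz inequality gives
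$$
(b^TI_cb)^2\le\beta^{-1}(b^TI_cb)(b^TI_ob),
$$
so $I_o\succeq\beta I_c$. The variables $a^TI_c^{-1}\tilde S$ and $a^TI_o^{-1}\bar S$ have variances $v_{ac}$ and $v_o$ and covariance $v_o$. Thus $v_o\le v_{ac}$, and the rest of (i) is immediate.

The eigenvalues of $I_c^{-1/2}I_oI_c^{-1/2}$ lie in $[\beta,1]$, where $1/x\le1+(1-x)/\beta$. Therefore
$$
I_o^{-1}\preceq I_c^{-1}+\beta^{-1}I_c^{-1}(I_c-I_o)I_c^{-1},
$$
which gives (ii).
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{pro:criterion}}]
Scale $a$ so that $\|a\|_1=1$. We truncate the final estimate to $[-1,1]$, so events of probability $O(n^{-2})$ may be ignored. Every parent configuration has probability at least $\tau^k$. By Proposition \ref{pro:var}, the eigenvalues of $I_o$ and the number $v_o$ lie between $1/\poly$ and $\poly$ throughout $\Theta_\tau$.

Let $\theta'$ be the available case estimate from the first $n_1=\lceil n^{3/4}\rceil$ records, truncated to $\Theta_\tau$. By Hoeffding's inequality, $\|\theta'-\theta\|_\infty\le n^{-1/3}$ except with probability $\poly\cdot\exp(-n^{1/12}/\poly)$. We condition on such a $\theta'$ and assume $n\ge(2N/\tau)^3$. Put
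$$
\phi(O)=a^TI_o(\theta')^{-1}\bar S_{\theta'}(O),\qquad
\hat\psi=a^T\theta'+\frac1{n-n_1}\sum_{s>n_1}\phi(o^s).
$$
Then $|\phi|\le\poly$. With $S$ evaluated at $\theta'$,
\begin{equation}\label{eq:lr}
\frac{P_\theta({\bf X})}{P_{\theta'}({\bf X})}=\prod_{i=1}^N\Big(1+\sum_j(\theta_{ij}-\theta'_{ij})S_{ij}\Big)=1+(\theta-\theta')^TS+O(\poly\cdot n^{-2/3}),
\end{equation}
and this ratio lies in $[1/2,2]$. Since $\E_{\theta'}\phi=0$ and $\E_{\theta'}\phi S=a$, the conditional bias of $\hat\psi$ is $O(\poly\cdot n^{-2/3})$.

By \eqref{eq:lr} and the formula for $S$, replacing $\theta'$ by $\theta$ changes $\bar S$, $I_o$ and $I_o^{-1}$ by $O(\poly\cdot n^{-1/3})$. Hence $\E_\theta\phi^2\le v_o(\theta)+\poly\cdot n^{-1/3}$, and
$$
n\,\E_\theta(\hat\psi-\psi)^2\le v_o(\theta)+\poly\cdot n^{-1/4}.
$$
This is the bound required for efficiency $1$.

It remains to compute $\hat\psi$ to within $1/n$. Suppose first that exact completions under $\theta'$ are available. Averaging $S$ over completions approximates $\bar S_{\theta'}(O)$. Doing so for records simulated from $\theta'$ approximates $I_o(\theta')$. By Hoeffding's inequality and the eigenvalue bounds, a number $Q$ of completions, polynomial in $n$, $N$ and $1/\tau$, gives accuracy $1/n$ with probability $1-n^{-2}$.

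Now use the imputation algorithm with $\delta=1/(2Qn^2)$. By \eqref{eq:lr}, the record in each call has density at most $2$ relative to its law under $\theta'$. All calls can therefore be coupled with exact ones, except with probability $n^{-2}$.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{pro:impute}}]
Suppose Condition \ref{con:owf} fails. Let $C$ be the circuit that uses its input bits to sample ${\bf X}$ and the $Z_i$, and outputs $O$. Apply (F1) to $C$ and $O$, and return the value of ${\bf X}$ determined by $u'$. This is an imputation of the required accuracy.

Suppose now that $qkd<1$. Join two missing nodes if they belong to a common family. Given $O$, the resulting clusters are independent, and the law of each is proportional to the product of the tables that involve it.

Explore a cluster by examining one whole family at a time. A node belongs to at most $d+1$ families, one of which has been examined when the node is found. It thus leads to at most $kd$ unexamined nodes, each missing with probability $q$. The cluster size is dominated by the total progeny of a branching process with $k+1$ ancestors and $Binom(kd,q)$ offspring. This process is subcritical, so its total progeny has an exponential tail. With probability $1-\delta$ all clusters have size $O(\log(N/\delta))$, and each can then be sampled by enumeration.
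\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:beta}}]
Clearly $\xi\ge p$. At the smallest fixed point $\varphi'(\xi)\le1$, so $\xi-p=q\xi^k\le\xi/k$. Hence $\xi/p\le k/(k-1)$, which gives $\beta^*\le8\beta$ and $\xi^k\le4p^k$. Consequently
$$
\beta^*/\beta=(1+q\xi^k/p)^{k+1}\le\exp\big(4(k+1)qp^{k-1}\big).
$$
Finally, $(k+1)q\le\log(1/\beta)$ and $p^{k-1}\le\beta^{1/3}$.
\end{proof}

Four lemmas prepare the proof of Proposition \ref{pro:ext}. Until the end of that proof, sums of bits are taken modulo $2$. A \emph{plain network} has some input nodes, and each of its other nodes is either an independent fair root or a deterministic function of at most $k$ parents.

The first lemma adds arbitrarily many bits while concealing a fixed proportion of them. Expressing secrecy through connectivity is related to the leakage diagrams of \cite{dfz}. We need the following facts about a uniformly random $(k+1)$-regular graph on $v$ vertices, as $v\to\infty$. With probability tending to one it is connected, and for each fixed $R$ all but $o(v)$ of its balls of radius $R$ are trees \cite{bollobas}. If each edge is open independently with probability $q>1/k$, the largest open component has $(\zeta+o_p(1))v$ vertices \cite{janson}. Here $\zeta=1-\xi^{k+1}$ is the probability that a vertex of the infinite $(k+1)$-regular tree lies in an infinite open component. We fix a rational $h$ with $0<h<\min(q^2\zeta,1/2)$.

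\begin{lem}\label{lem:adder}
Let $qk>1$. For every $T$ and every rational $\epsilon\in(0,1)$ there is a plain network, called an \emph{adder}, whose output node is the sum of its $T$ inputs and which has the following property. From the missingness of its interior nodes and independent coins, one can declare some inputs \emph{shielded} and the adder \emph{failed} or not. These $T+1$ events are independent, each input is shielded with probability $h$, and failure has probability $\epsilon$. Given the missingness and the coins, if the adder has not failed, the law of its observed interior values depends only on the output and the unshielded inputs.
\end{lem}

\begin{proof}
For a vertex $y$ of a $(k+1)$-regular graph, let $H_y$ be the event that an open path leads from $y$ to distance $R$. If the ball of radius $R$ around $y$ is a tree, then $\Pr(H_y)=\zeta_R$, where $\zeta_R\downarrow\zeta$. Let $\mathcal K$ be the largest open component if it has more vertices than every such ball, and the empty set otherwise. Then $y\in\mathcal K$ implies $H_y$.

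Given $\epsilon'>0$, choose $R$ with $\zeta_R-\zeta<\epsilon'$. By the facts above, there are arbitrarily large connected graphs, with almost all balls trees, in which $\Pr(H_y,\,y\notin\mathcal K)$ averages at most $2\epsilon'$ over $y$. In one of them we can choose $y_0,\dots,y_T$ whose balls are disjoint trees and for which this probability is at most $4\epsilon'$.

Subdivide one edge at each $y_i$ and attach a dangling edge to the new vertex. The dangling edge near $y_0$ is the output and the others are the inputs. All remaining edges are the interior nodes of the network. Every vertex has degree at most $k+1$. Take a spanning tree rooted at the vertex that carries the output. The interior edges outside the tree are fair roots. Each tree edge is the sum of the other edges at its endpoint farther from the root, and the output is the sum of the other edges at the root. The edges at every vertex then sum to zero. Hence the output is the sum of the inputs, and given the inputs, the interior is uniform among the solutions of these equations.

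Call an original edge open if it is missing, or if both halves are missing in case it was subdivided. Each subdivision multiplies the probability of a configuration by at most $(1-q^2)/(1-q)\le2$. So the event that $H_{y_i}$ holds and $y_i\notin\mathcal K$, for some $i$, has probability at most $\epsilon''=T2^{T+3}\epsilon'$. We count it as a failure.

The events that $H_{y_i}$ holds and the subdivided edge at $y_i$ is open are independent over $i$, and each has probability at least $q^2\zeta$. Thin them to probability $h$ with independent coins, and let them define shielding. Given any pattern of shielded inputs, failure has probability at most $\epsilon''h^{-T}$, which is below $\epsilon$ for small $\epsilon'$. Add artificial failures to make this conditional probability exactly $\epsilon$ for every pattern. This yields the independence claimed.

In the absence of failure, all shielded inputs are connected through missing edges. Two input vectors with the same sum and the same unshielded values differ in an even number of shielded inputs. Pair these up and flip the edges along a missing path for each pair. This is a bijection between the two solution sets that preserves every observed interior value.
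\end{proof}

It matters that $h$ does not depend on $T$ or $\epsilon$. To pass from sums to arbitrary gates we need a secret random mask on which nonlinear functions can be evaluated by sums. We obtain it by dealing all but one of $M$ cards and taking the label of the card left over. Random deals have served as a source of shared secrets before \cite{fischer}.

\begin{lem}\label{lem:cards}
Let $\alpha,\epsilon\in(0,1)$ and let $M$ be a sufficiently large multiple of $8$. Give $M$ columns labels $\gamma_1,\dots,\gamma_M\in\{0,1\}^2$, using each label $M/4$ times. Let $A$ be uniform among the $(M-1)\times M$ binary arrays with exactly one $1$ in each row and at most one in each column. Let $\gamma$ be the label of its empty column. Declare each entry \emph{free} independently with probability $\alpha$, and let $\Omega$ consist of the set of free entries and the values of all other entries. Then $(\Omega,\gamma)$ is within total variation distance $\epsilon$ of a pair in which $\gamma$ is uniform and independent of $\Omega$.
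\end{lem}

\begin{proof}
Represent $A$ by a uniform permutation $\pi$ of $\{1,\dots,M\}$, with $\pi(M)$ the empty column. Fix $b$ and take $J=\lfloor(M-1)/b\rfloor$ disjoint sets $R_1,\dots,R_J$ of $b$ rows each. Let $H_l$ be the event that all entries in $R_l\times\pi(R_l\cup\{M\})$ are free. Given $\pi$, these events are independent, each with probability $\alpha'=\alpha^{b(b+1)}$. The mixture $J^{-1}\sum_l\Pr(\cdot|H_l)$ has density $(J\alpha')^{-1}\sum_l1_{H_l}$. By the Cauchy--Schwarz inequality it is within distance $(J\alpha')^{-1/2}$ of the true law.

Under $\Pr(\cdot|H_l)$, reveal the free set and the values of $\pi$ outside $R_l\cup\{M\}$. This information determines whether $H_l$ holds. It also determines $\Omega$, because the entries of the rows $R_l$ that are not free all vanish. Given it, $\pi(M)$ is uniform on the $b+1$ remaining columns. These columns form a uniformly random subset, since $H_l$ is independent of $\pi$. Each label frequency in the subset has mean $1/4$ and variance at most $3/(16b)$. So under $\Pr(\cdot|H_l)$ the pair $(\Omega,\gamma)$ is within distance $b^{-1/2}$ of a pair of the required kind. Mixtures of such pairs are of the same kind. Choose $b$ large and then $M$ large.
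\end{proof}

In the next two lemmas a \emph{circuit} is a DAG whose gates are inputs, fair random bits, or Boolean functions of at most two parents. Some gates are designated as outputs. By inserting identity gates we assume that each gate has at most two children. For a set $E$ of gates, $V(C,E)$ consists of the gates in $E$, their parents, and the outputs of $C$.

We now realize a circuit by a network whose incomplete record exposes only a small proportion of the gates. The proof uses Beaver's method of computing on masked values \cite{beaver} and the extraction of a common part from nearby distributions \cite{ddf}. Preparing the masks by repeated trials is in the spirit of \cite{knill}.

\begin{lem}\label{lem:realize}
Let $qk>1$ and $\rho>0$. Every circuit $C$ can be converted in polynomial time into a plain network with the same inputs. The number of nodes per gate and of children per node is bounded in terms of $k$, $q$ and $\rho$. Each gate has a \emph{group} of nodes, and the group sums have the joint law of the gate values.

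The incomplete record, inputs included, and the complete groups of the outputs can be generated in polynomial time as follows. First draw a set $E$ of gates, along with auxiliary variables, independently of the gate values. Then use only the values of the gates in $V(C,E)$. The gates belong to $E$ independently, with probability at most $1-qh+\rho$ for an input and at most $\rho$ for any other gate.
\end{lem}

\begin{proof}
\emph{The network.} The group of a gate consists of $t$ fair roots, called pads, and one further node, called its head. For a random gate the head is a fair root. For an input gate it is the sum of the input and the pads, computed by an adder.

Consider a gate $z=f(y)$ with $y=(y_1,y_2)$, where an absent argument is set to zero. Take $Q$ arrays $A^1,\dots,A^Q$ of fair roots, each of size $(M-1)\times M$, with columns labelled as in Lemma \ref{lem:cards}. Call an array valid if every row contains an odd number of ones and no column contains two. A valid array contains at most $M$ ones, so it has exactly one in each row.

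Compute every row sum by an adder, and compute the product of each pair of entries in the same column. From these nodes compute, by Boolean nodes with at most two parents, the indicators $\iota_s$ that $A^s$ is the first valid array. Let $\gamma$ be the label of the empty column of that array, and let $\gamma=(0,0)$ if no array is valid. Each label occurs an even number of times. Therefore every $\lambda:\{0,1\}^2\to\{0,1\}$ with $\lambda(0,0)=0$ satisfies
\begin{equation}\label{eq:mask}
\sum_{s,i,j}A^s_{ij}\cdot\big(\iota_s\lambda(\gamma_j)\big)=\lambda(\gamma).
\end{equation}

We use \eqref{eq:mask} three times. Each time the coefficients $\iota_s\lambda(\gamma_j)$ are computed first, and each summand is a \emph{product node} with two parents. Taking for $\lambda$ the two coordinate functions, two adders compute $y'=y+\gamma$ from the product nodes and the groups of $y_1$ and $y_2$. Then we take
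$$
\lambda(\cdot)=f(y'+\cdot)+f(y'),
$$
whose coefficients are Boolean functions of $y'$ and $\iota_s$. A third adder sums these product nodes, the bit $f(y')$ and the pads of $z$. Its output is the head of $z$. By \eqref{eq:mask} the group of $z$ sums to $f(y'+\gamma)=f(y)$, whatever the arrays are.

Given all gate values, the groups are thus independent, each uniform subject to its sum, and the arrays are independent of them. Given all inputs of all adders, the adder interiors are independent of each other and of the remaining nodes.

\emph{What a gate reveals.} Call an array entry free if it and its three product nodes are missing, and all four are shielded in the adders they enter. Entries are free independently with probability $(qh)^4$. Let $\Omega$ now comprise the missingness and shielding indicators of all entries and product nodes, the index of the first valid array, all other arrays, and the entries of the first valid array that are not free.

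The row sums and pair products of a valid array are constants. Hence $(\Omega,y')$ determines all nodes built for this gate, except its group, the adder interiors, and the free entries of the first valid array with their product nodes.

Given the index and the free set, the first valid array is uniform and independent of the other arrays and of the indicators. Take $M$ large, and then $Q$ so large that a valid array is very likely to exist. By Lemma \ref{lem:cards}, the four laws $\mu_y$ of $(\Omega,y+\gamma)$ are then within distance $\rho/12$ of a single law. Their pointwise minimum has mass $1-\rho'\ge1-\rho/3$, so
$$
\mu_y=(1-\rho')\mu+\rho'\mu'_y,
$$
where $\mu$ does not depend on $y$. We realize this mixture by a coin, which we call bad when it selects $\mu_y'$.

\emph{The set $E$.} A pad enters at most three adders. Call it safe if it is missing and shielded in all of them. Put a gate in $E$ if any of the following occurs:
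\begin{enumerate}
\item[(a)] none of its pads is safe;
\item[(b)] its coin is bad;
\item[(c)] one of its adders fails;
\item[(d)] it is an input gate, and the input node is observed or unshielded.
\end{enumerate}
Choose $t$ with $(1-qh^3)^t\le\rho/3$. Then choose the failure probability in Lemma \ref{lem:adder} so that (c) has probability at most $\rho/3$. For different gates, these events involve disjoint sets of independent variables, all independent of the gate values. This gives the stated law of $E$.

\emph{Generating the record.} First draw the variables that determine $E$. For a gate in $V(C,E)$, draw the whole group given its sum. Any other gate has a safe pad. Leave one such pad undrawn and draw the rest of the group as fair bits.

For each Boolean gate, draw $(\Omega,y')$ according to its coin. This requires $y$ only if the gate is in $E$. For a gate in $E$, also draw the free entries from their conditional law given $\Omega$ and $\gamma=y+y'$. Finally draw the remaining indicators and the adder interiors.

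For a gate in $E$, all inputs of its adders have been drawn, since the gate and its parents are in $V(C,E)$. For a gate outside $E$, no adder has failed, all adder outputs have been drawn, and every undrawn input is shielded. By Lemma \ref{lem:adder} we may run each such adder on any input values consistent with those drawn and with its output. Every node left undrawn is missing, so the whole incomplete record has been produced. Each step involves a bounded number of bits per gate.
\end{proof}

The last lemma squares the probability of exposure. It combines additive sharing \cite{isw} with the recursion of \cite{ais}. Conditioning on both the input and the output shares follows \cite{gprv}.

\begin{lem}\label{lem:square}
There is an absolute constant $c$ with the following property. Every circuit $C$ can be converted into a circuit $C'$ with the same inputs, by replacing each gate with a block of at most $c$ gates. The value of each gate of $C$ is the sum of four gates of $C'$, its \emph{shares}. The outputs of $C'$ are the shares of the outputs of $C$.

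For a set $E'$ of gates of $C'$, let $E$ consist of the input gates whose block meets $E'$ and of the other gates whose block contains at least two members of $E'$. Given all gate values of $C$, the values on $V(C',E')$ can be generated in polynomial time from those on $V(C,E)$.
\end{lem}

\begin{proof}
A random gate is replaced by four random gates. For a gate $z=f(x,y)$, expand $f$ as a polynomial modulo $2$ and substitute the shares. This gives $z=\sum_{i,j=1}^4f_{ij}(x_i,y_j)$ for suitable Boolean functions $f_{ij}$. The block draws fair bits $z_1,z_2,z_3$ and $r$. It starts a running sum at $r$, adds the sixteen terms and $z_1,z_2,z_3$ one at a time, and finally adds $r$ again to obtain $z_4$. An input gate is treated in the same way, with the input as the only term. Identity gates make the necessary copies.

Given the gate values of $C$, the quadruples of shares are independent and each is uniform subject to its sum. Every running sum before $z_4$ contains $r$, so it is a fair bit independent of all shares. The parents of the last addition have values $z_4+r$ and $r$. Consequently, for a single gate in a block other than an input block, the conditional law of that gate and its parents, given all shares, depends on at most one share of each quadruple. Different blocks are conditionally independent.

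For a gate in $V(C,E)$, draw all four shares given their sum. The blocks of the gates in $E$ can then be run in full. The quadruple of any other gate is used by at most three blocks, its own and those of its children, and none of these gates is in $E$. At most three of its shares are therefore needed, and they are independent fair bits.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{pro:ext}}]
The plan is as follows.

{\it Each core bit is split repeatedly into $k$ summands. A circuit adds the final summands and publishes $W_i$. Lemmas \ref{lem:realize} and \ref{lem:square} conceal the interior of this circuit with high probability, and each of its inputs with some fixed positive probability. The splitting raises the latter probability to nearly $1-\xi$ for the core bit.}

\emph{Construction.} Put $\rho=\min\{1/(2c^2),\,qh/(4c+2)\}$. The iterates of $\varphi$ converge to $\xi$ from every point of $[0,1)$. We may therefore fix $L$ such that the $L$-th iterate at $1-qh/2$ is at most $p_1$.

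To split a node, create $k-1$ fair roots and a node equal to their sum plus the given node. These $k$ new nodes are its summands. Split each $X_i$ to depth $L$, obtaining a tree with $k^L$ leaves. Let $C$ be a circuit whose inputs are all the leaves. For each $i$ it computes $x_i$ as the sum of the leaves of the $i$-th tree and draws fresh random strings $u$ and $w$. It outputs $W_i=g(u)$ if $x_i=0$ and $W_i=w$ otherwise.

Apply Lemma \ref{lem:square} $\ell$ times, where $\ell$ is the least integer with $2^{-2^\ell}|C|\le\delta/2$. The size grows by the factor $c^\ell$, which is polynomial in $\log(|C|/\delta)$. Realize the resulting circuit by Lemma \ref{lem:realize}. To each node in an output group append a chain of copies. Make the chains long enough that, with probability $1-\delta$, each has an observed member; logarithmic length suffices.

Finally, let each deterministic new node be flipped independently with probability $\tau$. The probability of any flip is at most $\delta/2$. The degrees and table entries are as stated. The bound $d_0$ depends only on $k$ and $q$, because $\rho$ does.

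\emph{Part (i).} If no node is flipped and every chain has an observed member, the strings $W_i$ can be read from the record. Decide that $x_i=0$ exactly when $W_i$ is in the range of $g$. For each $i$ this errs with probability at most $2^{-\kappa}$.

\emph{Part (ii).} Let $\omega$ comprise the flips, the missingness of the tree nodes other than the leaves (the $X_i$ included), and the set and auxiliary variables of Lemma \ref{lem:realize}. Passing that set through Lemma \ref{lem:square} $\ell$ times gives a set $E$ of gates of $C$. Blocks are disjoint, so memberships remain independent at every stage.

After $l$ stages a gate other than an input is included with probability at most $\rho_l$, where $\rho_0=\rho$ and $\rho_{l+1}=c^2\rho_l^2$. Thus $c^2\rho_l\le2^{-2^l}$ and $\sum_l\rho_l\le2\rho$. An input belongs to $E$ with probability at most
$$
1-qh+\rho+c\sum_l\rho_l\le1-qh/2.
$$
Let $B$ be the event that some node is flipped or that $E$ contains a gate other than an input. Then $\Pr(B)\le\delta$.

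Call a leaf known if it is in $E$. Call any other tree node known if it is observed or all its summands are known. Let $K$ be the set of $i$ for which $X_i$ is known. By the choice of $L$, the indices belong to $K$ independently with probability at most $p_1$.

Suppose $B$ does not occur. Then $V(C,E)$ consists of the known leaves and the bits of the $W_i$. If $i\in K$, we generate the $i$-th tree from $x_i$. If $i\notin K$, a path of nodes that are not known leads from $X_i$ to a leaf. Flipping this path is a bijection between the equally likely tree configurations with $x_i=0$ and those with $x_i=1$. It preserves the observed inner nodes and the known leaves, so these may be generated as if $x_i=0$. Given $x$, the strings $W_i$ are independent of the trees. We now have the values on $V(C,E)$, jointly with the observed inner nodes. Lemmas \ref{lem:square} and \ref{lem:realize} produce the rest of the record, the chains being filled from the output groups.

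Suppose $B$ occurs, so that $x$ is available. If no node is flipped, we run the trees and $C$ from $x$ with fresh coins and continue in the same way. Otherwise we run the whole network from $x$ with the given flips and draw the missingness afresh.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{th:main}}]
Part (iii) follows from Propositions \ref{pro:criterion} and \ref{pro:impute}.

\medskip\noindent{\bf Part (i).}
Let $\|a\|_1=1$ and write
$$
\hat\theta_{ij}-\theta_{ij}=\frac{n^1_{ij}-\theta_{ij}n_{ij}}{\E n_{ij}}+(\hat\theta_{ij}-\theta_{ij})\Big(1-\frac{n_{ij}}{\E n_{ij}}\Big).
$$
The first term is the sample mean of $\tilde S_{ij}/I_{c,ij}$, with $\tilde S$ as in the proof of Proposition \ref{pro:var}. Its combination with weights $a_{ij}$ has mean zero and variance $v_{ac}/n$. Since $\E n_{ij}\ge n\beta\tau^k$, Hoeffding's inequality bounds the fourth moment of each factor in the second term by $\poly/n^2$. Therefore
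$$
\big(n\,\E(a^T\hat\theta-\psi)^2\big)^{1/2}\le v_{ac}^{1/2}+\poly\cdot n^{-1/2}.
$$
The claim follows from $v_{ac}\le v_o/\beta$ and $v_o\ge1/\poly$.

\medskip\noindent{\bf Part (ii).}
We may assume $qk>1$. Suppose that a polynomial-time estimator has efficiency $\eta>\beta^*$. Choose $p_1\in(\xi,1)$ and rational $\delta,\epsilon,b\in(0,1/4)$ such that
$$
r_1:=\frac{(1+\epsilon)(1+12\delta/\beta)}{\eta}\ <\ r_2:=\frac{(1-\epsilon)(1-b^2)}{p_1^{k+1}+\delta}.
$$
Let $g:\{0,1\}^\kappa\to\{0,1\}^{2\kappa}$ be any circuit with $(k+1)2^{-\kappa}\le\delta$. Apply Proposition \ref{pro:ext} to one parity block with $|\psi|\le b$. Both $N$ and $1/\tau$ are polynomial in $|g|$.

Let $a_{Yj}=-2^{1-k}(-1)^{|j|}$, where $|j|$ is the number of ones in $j$, and let all other coordinates of $a$ vanish. By \eqref{eq:block}, $\theta_{Yj}=(1-\psi(-1)^{|j|})/2$. Direct substitution gives
$$
a^T\theta=\psi,\qquad a^TI_c^{-1}S=\chi-\psi,\qquad\text{where }\chi=(-1)^{U_1+\dots+U_k+Y}.
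$$
In particular $v_c=1-\psi^2$. By Proposition \ref{pro:ext}(i), a function of $O$ equals $\chi$ with probability at least $1-3\delta$. Hence $\E\,\mathrm{Var}(\chi|O)\le12\delta$, and Proposition \ref{pro:var}(ii) gives $v_o\le1+12\delta/\beta$.

Truncate $\hat\psi$ to $[-1,1]$, and draw $\psi$ from the density $b^{-1}\cos^2(\pi\psi/2b)$ on $[-b,b]$. For $n\ge n_\epsilon(N,1/\tau)$, the Bayes risk on the real sample is at most $r_1/n$.

Define an \emph{ideal} sample by generating each record as in Proposition \ref{pro:ext}(ii), but with all $W_i$ uniform. If $B$ does not occur and $K$ is not the whole block, then $x_K$ is uniform and the record carries no information about $\psi$. Otherwise it carries at most the information in $\chi$, which is $1/(1-\psi^2)$. The second case has probability at most $p_1^{k+1}+\delta$, regardless of $\psi$. The van Trees inequality \cite{gill} bounds the Bayes risk of any estimator from below by the reciprocal of the mean information in the data plus the information in the prior. On the ideal sample the risk is thus at least
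$$
\Big(\frac{n(p_1^{k+1}+\delta)}{1-b^2}+\frac{\pi^2}{b^2}\Big)^{-1}\ge\frac{r_2}{n},
$$
once $n$ exceeds a constant. We fix $n$, polynomial in $|g|$, so that both risk bounds hold.

We now construct an algorithm $\mathcal D$, which receives $g$ and a string $w^*$. It builds the network and draws $\psi$ and $n$ core records. Generating the sample requires $H=n(k+1)$ strings $W_i$, and $\mathcal D$ picks one of these $H$ positions uniformly. It fills the earlier positions with uniform strings and the later ones as in the real sample. At the chosen position it uses $w^*$ if the corresponding core bit is $0$, and a uniform string otherwise. It then completes the records, runs the estimator, and outputs $1$ with probability $(\hat\psi-\psi)^2/4$.

Compare the cases in which $w^*$ is uniform and in which $w^*=g(u)$. The differences in the acceptance probabilities telescope over the $H$ positions, from the real sample to the ideal one. The advantage of $\mathcal D$ is therefore at least
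$$
\frac{r_2-r_1}{4nH},
$$
which is an inverse polynomial in $|g|$. By (F2), Condition \ref{con:owf} fails.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:selection}}]
Suppose a parity block is fully seen with probability $x$, independently of its values, and otherwise only a proper subset is seen. A sufficient statistic for one record is $\chi$ in the first case and a blank in the second. Let $P_0$ and $P_1$ be its laws for the parameters $0$ and $\psi$. Then
$$
\min_{0\le s\le1}\sum P_1^sP_0^{1-s}=1-x+xr_\psi=e^{-\Lambda(x)}.
$$
By Chernoff's theorem \cite{chernoff}, the smallest average error in testing $P_0$ against $P_1$ from $n$ records is
\begin{equation}\label{eq:chernoff}
e^{-n(\Lambda(x)+o(1))}=m^{-t\Lambda(x)+o(1)},
\end{equation}
and the likelihood ratio test attains it. Taking $x=\beta$ and a union bound over the blocks proves (ii).

Apply Proposition \ref{pro:ext} to the $m(k+1)$ core nodes, with $\delta=1/m$ and the circuit $g_m$ of (F3). In case (iii) choose $p_1>\xi$ such that $t\Lambda(p_1^{k+1})<1$; otherwise any $p_1\in(\xi,1)$ will do. With probability $1-o(1)$ all $n$ core records can be recovered. If $t\Lambda(1)>1$, testing each block on the recovered records finds $\sigma$ with probability $1-o(1)$, by \eqref{eq:chernoff}. Maximum likelihood is the optimal rule for uniform $\sigma$, so (i) follows.

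For (iii), consider the ideal sample, in which all $W_i$ are uniform. Outside an event of probability at most $n\delta=o(1)$, it coincides with a sample computed from the sets $K$, the values $x_K$, and randomness unrelated to $\sigma$. In this last experiment the blocks are independent, and each is fully seen with probability at most $p_1^{k+1}$. Seeing more can only help. By \eqref{eq:chernoff}, any procedure finds $\sigma$ from the ideal sample with probability at most
$$
o(1)+\big(1-m^{-t\Lambda(p_1^{k+1})+o(1)}\big)^m=o(1).
$$

For a polynomial-time procedure, construct $\mathcal D$ as in the preceding proof, now drawing $\sigma$ uniformly and accepting when the procedure returns $\sigma$. The success probabilities on the real and the ideal samples differ by $nm(k+1)$ times the advantage of $\mathcal D$. By (F3) this tends to zero.
\end{proof}

\end{document}
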